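# Limits of pre-conditioning and tuning for Fast Gradient predictive control of unstable plants

Claude

*Autonomous unpublished manuscript*

**Abstract:** The iteration bound of the Fast Gradient method for input-constrained predictive control grows exponentially in the horizon $N$ if the plant is unstable. We determine how far a diagonal pre-conditioner together with arbitrary step sizes and momentum, all fixed offline, can reduce this growth. We count the iterations that halve the error of a warm start near any strictly complementary solution, and we require a fixed, arbitrarily small tolerance in the scale of the gradient. For the regulation of a scalar unstable plant the optimal count is $N^{\Theta(\ln N)}$, although each remedy alone leaves it exponential. For an otherwise asymptotically stable plant with one unstable pole it is $\exp(\Theta(\sqrt{N\ln N}))$ if all active sets occur, as in tracking with a previewed input reference. For a regulation problem with two unstable poles it is $\exp(\Theta(N))$. Without any tolerance, a third-order example still needs $\exp(\Omega(\sqrt N))$ iterations.

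**Keywords:** Model predictive control, Fast Gradient method, Pre-conditioning, Lower bounds, Unstable systems.

## 1. INTRODUCTION

Model predictive control (MPC) solves an optimal control problem at every sampling instant. For linear plants with input bounds, the Fast Gradient method of Nesterov (1983) is attractive on embedded hardware. An iteration consists of a gradient, a saturation and a linear combination with coefficients computed offline.

Richter et al. (2012) certify the number of iterations in terms of the condition number of the Hessian, which they reduce by pre-conditioning. Kögel and Findeisen (2011) compute the gradient in time linear in the horizon $N$. They also show that the condition number, and with it the iteration bound, is exponential in $N$ for unstable plants. Their analysis of this growth leaves out pre-conditioning and warm-starting. McInerney et al. (2020) obtain horizon-independent condition numbers for stable or pre-stabilized plants, but pre-stabilization destroys the box structure of the constraints.

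Since the Hessian is known offline, one can also tune the coefficients of the method to it. Sambharya and Stellato (2024) learn step sizes for parametric problems. Goujaud et al. (2022) and Kelner et al. (2022) exploit gaps in the spectrum of unconstrained problems. With constraints, one choice of coefficients has to serve all active sets.

In this paper we ask what pre-conditioning, tuning and warm-starting can achieve together. For one unstable mode they reduce the local iteration count from exponential to subexponential. The pre-conditioners that do so leave the condition number exponential, but gather the eigenvalues for all active sets into a few common clusters. For methods that tolerate a small error in the scale of the gradient, we prove matching lower bounds in the settings named in the abstract. We also show that two unstable poles can make exponential growth unavoidable for such methods.

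Section 2 defines the class of methods. Section 3 gives the constructions and Section 4 the lower bounds. Section 5 presents the plants used as worst cases. The longer proofs are in Appendix A.

## 2. PROBLEM STATEMENT

We use the setting of Kögel and Findeisen (2011). The plant is
$$x^+=Ax+Bu,\qquad x\in\mathbb R^n,\ u\in\mathbb R^p,$$
and the input lies in a box with nonempty interior that contains the origin. For inputs $v_0,\dots,v_{N-1}$ and predicted states $z_0=x,z_1,\dots,z_N$ the cost is
$$J=\tfrac12z_N^TPz_N+\tfrac12\sum_{j=0}^{N-1}\left(z_j^TQz_j+2v_j^TSz_j+v_j^TRv_j\right).$$
We assume that $P\ge0$, $R>0$ and $\begin{pmatrix}Q&S^T\\S&c_0R\end{pmatrix}\ge0$ for some $c_0<1$. Moreover, $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable. An eigenvalue of $A$ is called *unstable* if its modulus exceeds one. Eigenvalues are counted with multiplicity.

Eliminating the states gives, up to a constant,
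$$\min_{v\in U}J(v),\qquad J(v)=\tfrac12v^THv+f^Tv,\tag{1}$$
with a box $U\subset\mathbb R^{Np}$ and minimizer $v^\star$. In *regulation*, $f$ is a linear function of $x$. In *tracking*, where $R$ weights the deviation from a previewed input reference, $f$ ranges over all of $\mathbb R^{Np}$.

We call $f$ *regular* if strict complementarity holds, i.e. $\nabla J(v^\star)$ is nonzero in every entry in which $v^\star$ is at a bound. The remaining entries then form a *free set*. The problem is *complete* if every set of entries is the free set of some regular $f$. Tracking problems are complete, because $v^\star$ and $\nabla J(v^\star)$ can both be prescribed. For regulation, completeness is a restriction.

Let $P_U$ be the projection onto $U$ and let $D>0$ be diagonal, so that scaling with $D$ preserves the box structure. We consider the methods
$$v^{i+1}=P_U\Big(\sum_{j=0}^i\big(\alpha_{ij}v^j-\beta_{ij}\,\theta D\nabla J(v^j)\big)\Big),\tag{2}$$
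where $\sum_j\alpha_{ij}=1$ and $\sum_j\beta_{ij}>0$. These two conditions make $v^\star$ a fixed point. The coefficients and $D$ may depend in any way on the plant, the weights and $N$, but not on $f$ or $v^0$. The factor $\theta$, nominally one, is an unknown error in the scale of the gradient. Since $\nabla J$ is affine, (2) includes the Fast Gradient method, with or without scheduled restarts, the heavy ball method and gradient projection with any positive step sizes.

**Definition 1.** (Iteration count) Let $0\le\eta\le1$. Then $T_\eta(D)$ is the least $T$ for which some method (2) has the following property. For every regular $f$, every $\theta\in[1,1+\eta]$ and all $v^0\in U$ sufficiently close to $v^\star$,
$$\|v^T-v^\star\|\le\tfrac12\|v^0-v^\star\|.$$

Any linear convergence certificate $\|v^i-v^\star\|\le C(1-1/\tau)^i\|v^0-v^\star\|$ that is valid for these $\theta$ gives $T_\eta(D)\le\lceil\tau\ln 2C\rceil$. Lower bounds on $T_\eta$ therefore limit all such certificates, local or global.

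Let $\Lambda_\eta(D)$ consist of the numbers $\theta\lambda$, where $\theta\in[1,1+\eta]$ and $\lambda$ is an eigenvalue of the principal submatrix $(DH)_{EE}$ for a free set $E$. For $\Lambda\subset(0,\infty)$, let $\deg\Lambda$ be the least degree of a polynomial $q$ with $q(0)=1$ and $|q|\le\frac12$ on $\Lambda$. The standard link between such iterations and polynomials takes the following form.

**Lemma 2.** (Reduction to polynomials) $T_\eta(D)\ge\deg\Lambda_\eta(D)$.

**Proof.** Fix a regular $f$ with free set $E$. For $v^0=v^\star$, every argument of $P_U$ is strictly inside the bounds on $E$ and strictly outside them elsewhere. By continuity this persists for $T$ iterations if $v^0$ is close to $v^\star$. Let $v^0-v^\star$ be a small eigenvector of $(DH)_{EE}$ with eigenvalue $\lambda$, extended by zero. Then $v^i-v^\star=q_i(\theta\lambda)(v^0-v^\star)$, where $q_0=1$ and $q_{i+1}(t)=\sum_j(\alpha_{ij}-\beta_{ij}t)q_j(t)$. The polynomial $q_T$ has degree at most $T$, and $q_T(0)=1$. □

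From now on $N$ is sufficiently large. The positive constants $c,C$ and those in $O$, $\Theta$ and $\asymp$ (equality up to constant factors) may depend on the plant, the weights and $\eta$. They never depend on $N$ or $D$.

## 3. PRE-CONDITIONING AND STEP SIZES

We label the input $v_j$ by the number $k=N-j$ of remaining steps and give its entries the weight $d_k$ in $D$. For $p=1$, a *tail* is a set of labels $\{1,\dots,k\}$.

**Theorem 3.** (Subexponential iteration counts) Let the unstable eigenvalues of $A$ be either one real number or one complex pair, of modulus $\rho$. Eigenvalues on the unit circle are allowed.

1) For $m=\lceil\sqrt{N\ln N}\rceil$ and $d_k=\rho^{-2(k\bmod m)}$, in regulation and in tracking,
$$T_\eta(D)\le\exp\big(C\sqrt{N\ln N}\big).$$

2) Suppose that $p=1$, the unstable eigenvalue is real and all nonempty free sets are tails. Let $b(k)$ be the largest power of two dividing $k$. For $d_k=\rho^{2b(k)}$,
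$$T_\eta(D)\le N^{C\ln N}.$$

The weights in part 2 follow the index pattern of the tree of Fenwick (1994). The proof in Appendix A.2 covers $\Lambda_\eta(D)$ by few intervals and then applies Algorithm 1, a simple variant of the multiscale schedule of Kelner et al. (2022).

**Algorithm 1** Multiscale gradient projection

**Require:** initial guess $v\in U$, numbers $0<L_0\le\dots\le L_M$ and $G_0,G\ge1$, matrix $D$ with condition number $\kappa_D$

1. Set $i_0=\lceil G_0\ln(2\sqrt{\kappa_D})\rceil$ and $r=\lceil2G(1+\ln(L_M/L_0))\rceil$.
2. Set $v=P_U\big(v-D\nabla J(v)/(2\lambda_{\max}(DH))\big)$.
3. For $g=M,\dots,0$, repeat $v=P_U(v-D\nabla J(v)/L_g)$ exactly $i_0r^g$ times.
4. Return $v$.

**Lemma 4.** (Effort of Algorithm 1) If $\Lambda_\eta(D)$ is covered by $[L_0/G_0,L_0]$ and the intervals $[L_g/G,L_g]$, $1\le g\le M$, then $T_\eta(D)\le1+2i_0r^M$.

**Proof.** We use the norm $\|D^{-1/2}\cdot\|$, in which $P_U$ is nonexpansive and $(DH)_{EE}$ is self-adjoint. Line 2 does not increase the error, and near $v^\star$ it puts all entries outside $E$ on their bounds. As in Lemma 2, line 3 then multiplies the error by $q(\theta(DH)_{EE})$, where
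$$q(t)=\prod_g(1-t/L_g)^{i_0r^g}.$$
Let $t$ lie in interval $g$. The factors with index at least $g$ lie in $[0,1]$, and the others have modulus at most $L_M/L_0$. For $g=0$ this gives $|q(t)|\le e^{-i_0/G_0}$. For $g\ge1$ it gives
$$\ln|q(t)|\le i_0r^{g-1}\big(-r/G+2\ln(L_M/L_0)\big)\le-i_0.$$
Hence $|q(t)|\le1/(2\sqrt{\kappa_D})$. The return to the Euclidean norm costs a factor $\sqrt{\kappa_D}$. □

**Remark 5.** (Scope) Repeating Algorithm 1 $\lceil\log_2(1/\epsilon)\rceil$ times reduces the error by the factor $\epsilon$. Each iteration needs only one gradient, one scaling and one saturation. The guarantee is local and assumes exact arithmetic apart from $\theta$. We make no claim for cold starts.

## 4. REQUIRED NUMBER OF ITERATIONS

### 4.1 Scalar plant

**Theorem 6.** (Scalar regulation) Consider the regulation of $x^+=\rho x+u$ with $\rho>1$, $|u|\le1$, $S=0$ and $Q,R,P>0$. Let $\eta>0$.

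1) For every $D$, the Fast Gradient method with its usual coefficients, computed from the extreme eigenvalues of $DH$, needs at least $c\rho^N$ iterations to halve the error in the sense of Definition 1.

2) Without pre-conditioning, $T_\eta(I)\ge e^{cN}$.

3) $\min_DT_\eta(D)=N^{\Theta(\ln N)}$.

Thus pre-conditioning and tuning each leave the count exponential, while their combination makes it quasi-polynomial. No combination makes it polynomial.

### 4.2 One unstable pole

**Theorem 7.** (Complete problems) Let $A$ have one unstable eigenvalue, of modulus $\rho$, and all other eigenvalues in the open unit disc. Let the problem be complete.

1) For $\eta>0$,
$$\min_DT_\eta(D)=\exp\big(\Theta(\sqrt{N\ln N})\big).$$

2) For every $\rho>1$, the regulation problem (3), (4) with $n=3$, $p=1$ satisfies these assumptions, and $T_0(D)\ge\exp(c\sqrt N)$ for every $D$.

In part 2 the set $\Lambda_0(D)$ is finite, and the method may place roots of its polynomial exactly on eigenvalues. This saves at most a factor $O(\sqrt{\ln N})$ in the exponent.

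### 4.3 Two unstable poles

**Theorem 8.** (Exponential lower bound) For every $\rho>1$ there is a regulation problem with $n=6$, $p=2$ and unstable eigenvalues $\rho,\rho^2$ such that, for every fixed $\eta>0$,
$$\min_DT_\eta(D)=\exp(\Theta(N)).$$

So Theorem 3 does not extend to two unstable modes in general. For this plant, the exponential growth of the bound of Kögel and Findeisen (2011) cannot be removed within the class (2).

### 4.4 Comparison with known lower bounds

The bounds of Nesterov (2004) and Kelner et al. (2022) are worst cases over classes of objectives, so the Hessian can be chosen after the method. Arjevani et al. (2015) allow diagonal scalings, but treat stationary iterations for unconstrained quadratics. Here the Hessian is fixed and known, and the method may be non-stationary with unlimited memory. Without constraints and tolerance, $Np$ iterations would suffice. We are not aware of earlier bounds for a fixed MPC problem that hold for all diagonal pre-conditioners and all coefficients.

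Our bounds do not cover pre-conditioners that are non-diagonal or change between iterations. Nor do they cover methods that adapt online, such as active set, conjugate gradient or interior point methods.

## 5. EXAMPLE

Let $\rho>1$, $\gamma=1/(20\rho)$ and $u\in[0,1]$. The plant of Theorem 7 is
$$s^+=\gamma s,\qquad y^+=\gamma(4y-16u+2s),\qquad\zeta^+=\rho(\zeta+u).\tag{3}$$
Twice the stage cost and twice the terminal cost are
$$u^2+(u-y)^2+\omega\big((\zeta^+)^2-\zeta^2\big)\qquad\text{and}\qquad(1-\omega)\zeta^2.\tag{4}$$
Since $(\zeta^+)^2-\zeta^2\ge-\rho^2u^2/(\rho^2-1)$, we can choose $\omega\in(0,1)$ so small that the first expression is at least $u^2/2$. The assumptions of Section 2 then hold.

The terms in $\zeta$ telescope to $\frac12\zeta_N^2$ plus a constant. Hence
$$H=K+aa^T,\qquad a_k=\rho^k,\qquad K\ge I,\qquad|K_{kl}|\le C(5\rho)^{-|k-l|}.\tag{5}$$
Here $K=I+(I-Z)^T(I-Z)$, where $Z$ maps the inputs to $y$. In time indices, $Z_{ij}=-4(4\gamma)^{i-j}$ for $i>j$ and $Z_{ij}=0$ otherwise.

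The plant of Theorem 8 has two inputs $u_1,u_2\in[0,1]$. Each drives its own copy of $(s,y)$ and contributes $u_i^2+(u_i-y_i)^2$ to (4). The unstable states are
$$\zeta_1^+=\rho^2(\zeta_1+u_1+u_2),\qquad\zeta_2^+=\rho(\zeta_2+u_1).$$
Each is weighted like $\zeta$ in (4), with $\omega$ small enough.

The stable part makes the optimal input follow a tent map. Löfberg (2026) also embeds saturated dynamics in MPC, for a different purpose.

**Lemma 9.** (Free sets) Both regulation problems are complete.

**Proof.** Consider (3) with $s_0=1$ and prescribe a set $E$ of times. Let $\pi_N=0$ and $\pi_j=y_j-v_j+4\gamma\pi_{j+1}$. Write $(Y_j,V_j,\Pi_j)=\gamma^{-j}(y_j,v_j,\pi_j)$ and $e_j=16\gamma^2\Pi_{j+1}$. If $\zeta_N=0$, then
$$Y_{j+1}=4Y_j-16V_j+2,\qquad\Pi_j=Y_j-V_j+4\gamma^2\Pi_{j+1},\qquad\gamma^{-j}\frac{\partial J}{\partial v_j}=2V_j-Y_j-e_j.$$
We solve these equations backwards from $Y_N=0$. Suppose that $|Y_{j+1}|\le1$ and $|\Pi_{j+1}|\le2$. Then $|e_j|\le0.08$ and $h=(2-Y_{j+1})/4\in[\frac14,\frac34]$.

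- For $j\notin E$ take $V_j=0$ and $Y_j=-h$. The derivative is positive.
- For $j\in E$ take $V_j=(h-e_j)/2\in(0,1)$ and $Y_j=h-2e_j$. The derivative is zero.

In both cases $|Y_j|\le1$ and $|\Pi_j|\le2$. Finally choose $\zeta_0$ such that these inputs give $\zeta_N=0$. They are then optimal and strictly complementary, with free set $E$. For the second plant we treat each input in this way and choose both unstable initial states such that their terminal values vanish. □

## 6. CONCLUSIONS

For gradient methods with offline coefficients, the condition number does not determine the local iteration count of MPC. With the best diagonal pre-conditioner and a fixed tolerance, we found three different sharp growth rates among problems whose condition numbers are all exponential in the horizon. The results are asymptotic and do not predict speed-ups for short horizons. For zero tolerance, a factor $\sqrt{\ln N}$ in the exponent of Theorem 7 remains open.

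## Appendix A. PROOFS OF THEOREMS 3, 6, 7 AND 8

### A.1 Structure of the Hessian

Split $z_j=z_j^u+z_j^s$ along the invariant subspaces of the unstable and the remaining eigenvalues. For $z_0=0$ write $z_N^u=Xv$. We run the unstable part in reverse time, as in Goodwin et al. (2005).

**Lemma 10.** (Low-rank model) We have $\Gamma^{-1}(I+X^TX)\le H\le\Gamma(I+X^TX)$ with $\Gamma=N^{O(1)}$. If $A$ has no eigenvalue on the unit circle, then $\Gamma=O(1)$.

**Proof.** The sequence $z^s$ has $\ell_2$ norm at most $N^{O(1)}\|v\|$, and $O(\|v\|)$ in the second case. The backward recursion for $z^u$ is asymptotically stable, so its $\ell_2$ norm is $O(\|Xv\|+\|v\|)$. This gives the upper bound.

Conversely, $v^THv\ge c\|v\|^2$ because $c_0<1$. Since the stage cost is a positive semidefinite form, $\sum_{j<N}\|Q^{1/2}z_j\|^2\le2v^THv+C\|v\|^2$. By detectability the unstable part is observable through $Q^{1/2}$, so
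$$\|Xv\|\le C\Big(\|v\|+\sum_{j=N-n}^{N-1}\|Q^{1/2}z_j^u\|\Big).$$
Together with the bound on $z^s$ this gives the lower bound. □

By the minimax principle, the ordered eigenvalues of $(DH)_{EE}$ are within a factor $\Gamma$ of those of
$$\hat H_E=\big(D+D^{1/2}X^TXD^{1/2}\big)_{EE}.$$
If there is one real unstable eigenvalue, we scale its coordinate so that, for one input acting on it, the entry of $X$ with label $k$ has modulus $\rho^k$.

### A.2 Proof of Theorem 3

1) Choose coordinates in which the unstable block of $A$ is $\pm\rho$ or $\rho$ times a rotation. Each nonzero column $x_i$ of $XD^{1/2}$ satisfies $\|x_i\|^2\asymp\rho^{2mg}$ for an integer $0\le g\le N/m$.

Let $\sigma_1\ge\sigma_2$ be the eigenvalues of $\sum_{i\in E}x_ix_i^T$, with $\sigma_2=0$ in the real case. Since $\rho^{-2m}I\le D\le I$, each eigenvalue of $\hat H_E$ lies in $[\rho^{-2m},2]$ or within a factor two of $\sigma_1$ or $\sigma_2$. Let $x_*$ be a longest column in $E$, which we may assume to be nonzero. Then $\sigma_1$ is within a factor $Np$ of $\|x_*\|^2$, and $\sigma_2$ is within a factor $Np$ of
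$$\max_{i\in E}\|x_i\|^2\sin^2\angle(x_i,x_*).$$
The upper bound on $\sigma_2$ follows by testing with a vector orthogonal to $x_*$. The lower bound follows from the Cauchy–Binet formula for $\sigma_1\sigma_2$.

In the complex case we must locate the sines. The angles have the form $\pi(j\alpha+\phi)$ with $|j|<N$, fixed $\alpha$ and $\phi$ from a finite set. Fix $\phi$ and let $\varepsilon_j$ be $j\alpha+\phi$ minus the nearest integer, so that the sine has modulus $\asymp|\varepsilon_j|$. Let $j_0$ minimize $|\varepsilon_j|$. If $|\varepsilon_j|,|\varepsilon_{j'}|<1/(16N)$, then
$$(j'-j_0)(\varepsilon_j-\varepsilon_{j_0})-(j-j_0)(\varepsilon_{j'}-\varepsilon_{j_0})$$
is an integer of modulus less than one. Thus $\varepsilon_j-\varepsilon_{j_0}=(j-j_0)\delta$ for all such $j$, with a common $\delta$. For such $j\ne j_0$, the number $|\varepsilon_j|$ therefore lies between $\frac12$ and $2N+1$ times $\max(|\varepsilon_{j_0}|,|\delta|)$. So three intervals, each with endpoint ratio $O(N)$, cover all nonzero $|\varepsilon_j|$.

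Consequently Lemma 4 applies with
$$L_0=4\Gamma,\quad G_0=N^{O(1)}\rho^{2m},\quad G=N^{O(1)},\quad M=O(N/m),\quad L_M/L_0=e^{O(N)}.$$
Intervals that end below $L_0$ are not needed. We get $r=N^{O(1)}$ and $\ln T_\eta(D)=O(m+(N/m)\ln N)$.

2) For $E=\{1,\dots,k\}$, each eigenvalue of $\hat H_E$ is one of the $d_i$ or a zero of
$$\varphi(t)=1+\sum_{i\le k}\frac{\rho^{2i}d_i}{d_i-t}.$$
Let $b\in\{1,2,4,\dots\}$ and $4N\rho^{2b}\le t\le\rho^{4b}/(4N)$. Let $k_0\ge0$ be the largest multiple of $2b$ not exceeding $k$. The terms with $b(i)\ge2b$ are positive, and together with the constant they sum to a number in $[\rho^{2k_0},3N\rho^{2k_0}]$. Every other term is negative, with modulus between one and two times $\rho^{2(i+b(i))}/t$.

If $k\ge k_0+b$, the term $i=k_0+b$ has modulus at least $4N\rho^{2k_0}$, so $\varphi(t)<0$. Otherwise each negative term has $i<k_0+b$. As $b(i)$ divides both numbers, $i+b(i)\le k_0+b$. The negative terms then have total modulus at most $\rho^{2k_0}/2$, so $\varphi(t)>0$.

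All eigenvalues lie in $[\rho^2,2N\rho^{4N}]$. Hence each is within a factor $4N$ of one of $O(\ln N)$ numbers $\rho^{2b}$. Lemma 4 applies with $M=O(\ln N)$ and $i_0,r=N^{O(1)}$. □

### A.3 A degree bound for finite sets

**Lemma 11.** (Degree bound) Let $t_0>\dots>t_M>0$. Suppose that points $\lambda_k(\xi)\in\Lambda$ are given for $1\le k\le M$ and $\xi\in\{0,1\}^M$, such that:

(a) $16t_k\le\lambda_k(\xi)\le t_{k-1}/16$.

(b) If $\xi,\xi'$ first differ at position $i$ and $k<k'<i$, then $|\lambda_l(\xi)-\lambda_l(\xi')|>4t_i$ for at least one $l\in\{k,k'\}$.

Then $1+\deg\Lambda>2^{M/1024}$.

**Proof.** Let $q(t)=\prod_r(1-t/r)$ have degree $T$ and $|q|\le\frac12$ on $\Lambda$. Suppose that $\log_2(T+1)\le M/1024$. Put $t_{-1}=\infty$, $t_{M+1}=0$ and $\varepsilon=1/128$. Let $\nu_j$ be one plus the number of roots with $|r|\le t_j$. Call $k\in\{1,\dots,M\}$ *good* if
$$|\log_2\nu_j-\log_2\nu_k|\le\varepsilon|j-k|\qquad\text{for }-1\le j\le M+1.$$

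*Step 1: at least $M/2$ indices are good.* Every other $k$ is an endpoint of an interval on which $\log_2\nu_j$ drops by more than $\varepsilon$ times the length. Select a subfamily with the same union that covers no point more than twice. Its total length is at most $2\log_2(T+1)/\varepsilon\le M/4$, so it contains at most $M/2$ integers.

*Step 2: for good $k$, many roots are close to $\lambda=\lambda_k(\xi)$.* Call a root *small* if $|r|\le t_k$ and *middle* if $t_k<|r|\le t_{k-1}$. There are at most $(2^\varepsilon-1)\nu_k\le\varepsilon\nu_k$ middle roots. By (a), the roots with $|r|>t_{k-1}$ contribute to $\ln|q(\lambda)|$ at least
$$-2\nu_k\sum_{u\ge1}2^{\varepsilon(u+1)}16^{1-2u}\ge-0.13\,\nu_k.$$
A small root contributes at least $\ln2+\ln\frac{\lambda}{4|r|}$. Since $|r|\le\lambda+|r-\lambda|$, a middle root contributes at least $-\ln5-\ln^+\frac{\lambda}{4|r-\lambda|}$. Now $\ln|q(\lambda)|\le-\ln2$ and $0.13+\varepsilon\ln5<\ln2$ give
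$$\sum_{\rm middle}\ln^+\frac{\lambda}{4|r-\lambda|}>\sum_{\rm small}\ln\frac{\lambda}{4|r|}.$$
Write both sides as integrals of counting functions against $dt/t$ on $(0,\lambda/4]$. For some $t$, there are more middle roots within $t$ of $\lambda$ than small roots within $t$ of zero. This is impossible for $t\ge t_k$. Hence there is $j=j(k,\xi)\in\{k,\dots,M\}$ such that at least $\nu_{j+1}$ middle roots lie within $t_j$ of $\lambda$. In particular $\nu_{j+1}\le\varepsilon\nu_k$, and goodness gives $j-k\ge128$.

For fixed $k,j$, the real points with this property are covered by at most $\nu_k/\nu_{j+1}\le2^{\varepsilon(j+1-k)}$ intervals of length $4t_j$. To see this, take a maximal set of such points with mutual distances above $2t_j$.

*Step 3: counting.* Choose $\xi$ uniformly at random. For each $\ell=128,256,\dots$ up to $M$, divide $\{1,\dots,M\}$ into at most $3M/\ell$ blocks of at most $\ell/2$ consecutive indices. A good $k$ has *type* $\ell$ if $\ell\le j(k,\xi)-k<2\ell$. In that case $\lambda_k(\xi)$ lies in one of at most $\ell2^{2\varepsilon\ell}$ fixed intervals of length at most $4t_{k+\ell}$.

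Let $k<k'$ be good indices in one block. Fix the first $k'$ bits and one such interval for each of $k,k'$. By (b), this determines the next $\ell/2$ bits. So both indices have type $\ell$ with probability at most
$$\ell^22^{4\varepsilon\ell-\ell/2}\le\ell^22^{-\ell/4}.$$
The expected number of such pairs in a block is at most $\ell^42^{-\ell/4}\le1$. Since $z\le1+\binom z2$, the expected number of indices of type $\ell$ in a block is at most two. Every good index has a type, so their number is at most $\sum_\ell6M/\ell\le12M/128$. This contradicts Step 1. □

**Corollary 12.** (Separated scales) Let $\eta>0$. If $\Lambda_0(D)$ contains $s_1>\dots>s_M$ with $s_k/s_{k+1}\ge512/\eta$, then $1+\deg\Lambda_\eta(D)>2^{M/1024}$.

**Proof.** Take $\lambda_k(\xi)=s_k+\sum_{i>k}\xi_is_i\in[s_k,(1+\eta)s_k]$, $t_k=s_k/16$ and $t_0=32s_1$. □

By passing to a subsequence, we obtain $1+T_\eta(D)\ge e^{cM}$ whenever $\Lambda_0(D)$ contains, up to constant factors, $M$ numbers whose consecutive ratios are at least a constant above one.

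### A.4 Proof of Theorem 6

The optimality conditions are
$$v_j=-\operatorname{sat}(\pi_{j+1}/R),\qquad\pi_N=Pz_N,\qquad\pi_j=Qz_j+\rho\pi_{j+1}.$$
Solved backwards together with the dynamics, they parametrize all optimal trajectories by $z_N$. For $z_N>0$ we get $z_j>0$ and $\pi_j\ge\rho\pi_{j+1}>0$. The case $z_N<0$ is symmetric, and $z_N=0$ gives $v^\star=0$. So every nonempty free set is a tail. By continuity we can choose $z_N$ with $\pi_{j+1}=R/\sqrt\rho$, so every tail occurs. Lemma 10 holds with $\Gamma=O(1)$.

1) The condition number of a positive definite $2\times2$ matrix is at least the product of its diagonal entries divided by its determinant. For $\hat H_{\{N-1,N\}}$ this ratio is $\asymp\rho^{2N}$ for every $D$. By interlacing, the ratio $\kappa$ of the extreme eigenvalues of $DH$ is at least $c\rho^{2N}$.

Take $x=0$, so that all entries are free. Along an eigenvector for the least eigenvalue, the relative error of the Fast Gradient method satisfies
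$$e_{i+1}=2(1-\kappa^{-1/2})e_i-(1-\kappa^{-1/2})^2e_{i-1},\qquad e_{-1}=e_0=1.$$
Thus $e_i=(1+i\kappa^{-1/2})(1-\kappa^{-1/2})^i\ge1-i\kappa^{-1/2}$, and halving needs $i\ge\sqrt\kappa/2$.

2) For $D=I$, the largest eigenvalue on the tail $\{1,\dots,k\}$ is $\asymp\rho^{2k}$. Apply Corollary 12.

3) The upper bound is Theorem 3. For the lower bound let $q$ attain $T=\deg\Lambda_\eta(D)$. We may assume $T\le\exp(\ln^2N)$.

Let $\Sigma$ consist of the logarithms of all $d_k$ and of all eigenvalues of the $\hat H_E$ for tails $E$. By Corollary 12, $O(\ln^2N)$ unit intervals cover the logarithms of the eigenvalues. The same follows for the $\ln d_k$, because by interlacing the full matrix has an eigenvalue between any two of the $d_k$. Fix such a cover of $\Sigma$ in which each interval meets $\Sigma$. Call the bounded components of its complement *gaps*.

For the tail $\{1,\dots,k\}$, the sorted weights and eigenvalues satisfy $d_{(1)}\le\lambda_1\le d_{(2)}\le\dots\le\lambda_k$. The determinant gives
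$$\sum_{i\le k}\ln\frac{\lambda_i}{d_{(i)}}=\ln\Big(1+\sum_{i\le k}\rho^{2i}\Big)=2k\ln\rho+O(1).$$
The intervals $[\ln d_{(i)},\ln\lambda_i]$ do not overlap, and their union contains each gap entirely or not at all. Call a gap *long* if its length is at least $N^{1/3}$. Then each of the numbers $2k\ln\rho$, $k\le N$, is within $O(N^{1/3}\ln^2N)$ of a subset sum of the lengths of the long gaps. This needs at least $N^{1/2}$ subsets, so there are at least $c\ln N$ long gaps.

Keep every second long gap, and let $\ln\tau_1<\dots<\ln\tau_M$ be the midpoints. By interlacing, the logarithm of an eigenvalue lies between any two kept gaps. So with $g=N^{1/3}/3$ there are $s_i\in\Lambda_0(D)$ with $e^g\tau_i\le s_i\le e^{-g}\tau_{i+1}$.

Let $n_i$ count the roots of $q$ with $|r|\le\tau_i$, and average $\ln|q(\theta s_i)|$ over $\theta\in[1,1+\eta]$. These $n_i$ roots contribute at least $g-1$ each. The roots with $|r|>\tau_{i+1}$ contribute at least $-4Te^{-g}\ge-\frac12$ in total. Every other root contributes at least $-C$, because the average of $\ln|1-\theta z|$ is bounded below uniformly in $z\in\mathbb C$. Therefore
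$$Cn_{i+1}\ge(g-1)n_i+\ln2-\tfrac12.$$
This gives $n_2\ge1$ and $n_{i+1}\ge N^{1/4}n_i$, so $T\ge N^{c\ln N}$. □

### A.5 Proof of Theorem 7, part 1

The upper bound is Theorem 3. For the lower bound we use the input singled out in A.1 and the labels $k>N/2$. Put $w_k=d_k\rho^{2k}$. For an integer $g$, *class* $g$ consists of the labels with $N^g\le w_k<N^{g+1}$. Let $N_*$ be the size of a largest class, and let $\Delta\ge1024$ be a sufficiently large integer constant.

*Groups.* Sort each class by increasing $w_k$ and cut off consecutive groups of sizes $1,\Delta,\Delta^2,\dots$ for as long as possible. The sums of $w_k$ over successive groups grow by a factor of at least $\Delta$, and they lie in $[N^g,N^{g+2})$. Keep only the residue of $g$ modulo three that has the most groups.

If half of the labels lie in classes of size below $N^{1/3}$, there are at least $N^{2/3}/4$ classes. Otherwise at least $N/(4N_*)$ classes supply $c\ln N$ groups each. We obtain disjoint groups $\mathcal G_1,\dots,\mathcal G_M$ whose sums $W_i$ satisfy
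$$W_i\ge\Delta W_{i+1},\qquad M\ge c\min\big(N^{2/3},N\ln N/N_*\big).\tag{A.1}$$
The largest eigenvalue of $\hat H_{\mathcal G_i}$ lies in $[W_i,2W_i]$. If $N_*\le\sqrt{N\ln N}$, Corollary 12 finishes the proof.

*Pairs.* Otherwise let $k_1>\dots>k_{N_*}$ be a largest class, and put $m_i=\min_{j\le i}w_{k_j}$. For $l>k$, the matrix $\hat H_{\{k,l\}}$ has determinant $\asymp w_kw_l\rho^{-2k}$ and trace $\asymp\max(w_k,w_l)$. Its smaller eigenvalue is thus $\asymp\min(w_k,w_l)\rho^{-2k}$. For $i\ge2$, pairing $k_i$ with a predecessor of least weight gives an eigenvalue $\asymp\sigma_i=m_i\rho^{-2k_i}$.

Select $i=2$, and then repeatedly select the first later index at which $\sigma$ is at least $\Delta$ times the last selected value. This divides $\{2,\dots,N_*\}$ into $M'$ runs. A run from $i$ to $i'$ satisfies $\rho^{2(i'-i)}\le\Delta m_i/m_{i'}$. The sequence $m_i$ is nonincreasing and falls by less than a factor $N$ in total. Multiplying over the runs gives
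$$\rho^{2(N_*-1-M')}\le\Delta^{M'}N.$$
Hence $M'\ge cN_*-C\ln N$, and Corollary 12 finishes the proof. □

### A.6 Proof of Theorem 7, part 2

The eigenvalues of (3) are $\gamma,4\gamma,\rho$, and the problem is complete by Lemma 9. We keep the classes of A.5 and verify the conditions of Lemma 11 for $\Lambda_0(D)$ with $M\ge c\sqrt N$.

*Case 1: $N_*\le\sqrt N\ln N$.* Then (A.1) gives $M\ge c\sqrt N$ groups. Let $\lambda_k(\xi)$ be the largest eigenvalue for the free set consisting of $\mathcal G_k$ and all $\mathcal G_i$ with $i>k$ and $\xi_i=1$.

By (5), $H$ is the Gram matrix of the vectors $h_l=(K^{1/2}\mathbf e_l,\rho^l)$, where $\mathbf e_l$ is a coordinate vector. For $l>N/2$ these lie in a convex cone of angle $o(1)$ around the last axis. The eigenvalues of $(DH)_{EE}$ are the nonzero eigenvalues of $\sum_{l\in E}d_lh_lh_l^T$. By the Perron–Frobenius theorem, applied to the Gram matrix, this sum has a leading eigenvector in the cone. Adding a group with sum $W$ to a nonempty $E$ therefore raises the largest eigenvalue by at least $W/2$. By the trace of the added terms, it raises it by at most $2W$.

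Testing with the last axis and taking the trace gives $W_k\le\lambda_k(\xi)\le3W_k$. If $\xi,\xi'$ first differ at $i>k$, comparison with the common groups of index below $i$ gives
$$|\lambda_k(\xi)-\lambda_k(\xi')|\ge W_i/2-2\sum_{j>i}W_j>W_i/4.$$
Thus (a) and (b) hold with $t_k=W_k/16$ and $t_0=48W_1$.

*Case 2: $N_*>\sqrt N\ln N$.* Scaling $D$ does not change $\deg\Lambda_0(D)$, so assume $1\le w_k<N$ on a largest class. Select $M+1$ of its labels, with $M\ge c\sqrt N$ and spacing at least $C_1\ln N$. Rename them $1,\dots,M+1$ in increasing order. On these entries,
$$D^{1/2}HD^{1/2}=\tilde K+\tilde a\tilde a^T,\qquad\tilde K=D^{1/2}KD^{1/2},\qquad\tilde a_i=\sqrt{w_i}.$$
Put $\delta_i=\tilde K_{ii}\asymp d_i$. If $l<i$ have original distance $h$, then (5) gives $|\tilde K_{li}|\le C\sqrt N\,5^{-h}d_i$. For large $C_1$ we therefore have
$$\delta_1\le N^{-40},\qquad\delta_{i+1}\le N^{-40}\delta_i,\qquad|\tilde K_{li}|\le N^{-40}\delta_i\quad(l<i).\tag{A.2}$$

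Let $\lambda_k(\xi)$ be the second largest eigenvalue for the free set
$$E_k(\xi)=\{k,M+1\}\cup\{i:k<i\le M,\ \xi_i=1\}.$$
Let $W\le N^2$ be the sum of $w_i$ over this set. Replacing $\tilde K$ on it by $\delta_k\mathbf e_k\mathbf e_k^T$ changes the eigenvalues by at most $N^{-39}\delta_k$. The resulting matrix has rank two. Its larger eigenvalue lies in $[W,W+\delta_k]$, and the product of its nonzero eigenvalues is $\delta_k(W-w_k)$. As $w_k\ge1$ and $W-w_k\ge1$,
$$\lambda_k(\xi)\in\mathcal I_k=\delta_k\Big[\frac1{2N^2},\,1-\frac1{2N^2}\Big].$$
This proves (a) for $t_k=N^{-10}\delta_k$ and $t_0=16\delta_1$.

Suppose that (b) fails for $k<k'<i$, where $\xi_i=1$ and $\xi'_i=0$. Let $l\in\{k,k'\}$. The sets $E_l(\xi)$ and $E_l(\xi')$ have the same part $\mathcal C$ below $i$. Delete all off-diagonal entries of $\tilde K$ that involve an index at least $i$. By (A.2) this moves the eigenvalues by at most $N^{-39}\delta_i$. The new second eigenvalues $x_l$ for $\xi$ and $x_l'$ for $\xi'$ lie in $\mathcal I_l$ by the argument above, and
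$$|x_l-x_l'|\le5N^{-10}\delta_i.$$

By (A.2), the interval $\mathcal I_l$ has distance at least $\delta_l/(4N^2)$ from the eigenvalues of $\tilde K_{\mathcal{CC}}$ and from all $\delta_j$ with $j\ge i$. The characteristic equation of a rank-one update therefore gives $\Phi_l(x_l)=\Psi_\xi(x_l)$ and $\Phi_l(x_l')=\Psi_{\xi'}(x_l')$. Here, with $\xi_{M+1}=\xi'_{M+1}=1$,
$$\Phi_l(x)=x+x\,\tilde a_{\mathcal C}^T(\tilde K_{\mathcal{CC}}-xI)^{-1}\tilde a_{\mathcal C},\qquad\Psi_\xi(x)=\sum_{j\ge i}\xi_jw_j\Big(1+\frac{\delta_j}{x-\delta_j}\Big).$$
These functions have derivatives $O(N^6/\delta_l)$ on $\mathcal I_l$. Hence
$$\Psi_\xi(x_l)-\Psi_{\xi'}(x_l)=O(N^{-4}\delta_i/\delta_l).$$
By (A.2), the left side equals
$$\sum_{j\ge i}(\xi_j-\xi_j')w_j+(1+o(1))\frac{w_i\delta_i}{x_l}.$$
The sum is the same for $l=k$ and $l=k'$. We subtract the two relations and use $x_{k'}=o(x_k)$ to obtain
$$(1+o(1))\,w_i\delta_i/x_{k'}=O(N^{-4}\delta_i/\delta_{k'}).$$
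This contradicts $w_i\ge1$ and $x_{k'}\le\delta_{k'}$. So (b) holds, and Lemmas 2 and 11 finish the proof. □

### A.7 Proof of Theorem 8

We use the second plant of Section 5, which is complete and has $\Gamma=O(1)$. Lemma 4 with $D=I$ and a single interval gives the upper bound.

For the lower bound take the first input with labels $k\in[0.9N,N]$ and the second input with labels $l\in[0.6N,0.7N]$. Their columns in $X$ are $(\rho^{2k},\rho^k)^T$ and $(\rho^{2l},0)^T$. Let $d_k$ and $\bar d_l$ be their entries in $D$, and put $w_k=d_k\rho^{4k}$ and $\bar w_l=\bar d_l\rho^{4l}$. The corresponding diagonal entries of $\hat H_E$ are $\asymp w_k$ and $\asymp\bar w_l$.

By the Cauchy–Binet formula, $\det(I+X^TX)_{EE}$ is one plus the sum of the squared minors of the columns in $E$. For $1\le k'-k\le2$ this gives
$$\det\hat H_{\{k,l\}}\asymp w_k\bar w_l\rho^{-2k},\qquad\det\hat H_{\{k,k'\}}\asymp w_kw_{k'}\rho^{-2k},$$
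$$\det\hat H_{\{k,k',l\}}\asymp w_kw_{k'}\bar w_l\rho^{-2k-4l}.$$

Let $l_0$ minimize $\bar w_l$. Suppose first that $w_k\ge\bar w_{l_0}$ for at least half of the labels $k$. For each of them, the smaller eigenvalue of $\hat H_{\{k,l_0\}}$ is $\asymp\bar w_{l_0}\rho^{-2k}$.

Otherwise there are $k<k'\le k+2$ with $w_k,w_{k'}\le\bar w_l$ for all $l$. The least eigenvalue of a positive definite $3\times3$ matrix is within a factor three of its determinant divided by the sum of its principal minors of order two. For $\hat H_{\{k,k',l\}}$ this sum is $\asymp\max(w_k,w_{k'})\bar w_l\rho^{-2k}$. The least eigenvalue is therefore $\asymp\min(w_k,w_{k'})\rho^{-4l}$ for every $l$.

In both cases $\Lambda_0(D)$ contains $cN$ separated scales, and Corollary 12 gives $T_\eta(D)\ge e^{cN}$. □
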